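# Speed-Optimality and Dynamic Coherence Come Apart with Three Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nielsen and Wofsey show that, for experiments with two outcomes, speed-optimal convergence to limiting relative frequencies induces dynamic coherence. We ask whether some way of measuring error preserves this result when there are three or more outcomes. None of the continuous, truth-directed measures does. For each such measure and each nonconstant gamble, some speed-optimal method is certain to change its estimate of that gamble by a fixed, nonzero amount. We then determine which gambles can be estimated coherently at no cost in speed, requiring coherence only at conjectures that exclude no outcome. A suitable measure of error exists if and only if the gambles, counted up to affine rescaling, are linearly independent modulo constants. Finally, for bounded, continuous, strictly proper scoring rules, we characterize the short-run behavior that speed-optimality permits. For the Brier score and three outcomes, dynamic coherence is neither necessary nor sufficient.

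**Keywords.** Dynamic coherence; induction; limiting relative frequencies; scoring rules; speed-optimality

## 1. Introduction

Reichenbach (1949) defended induction on the ground that it finds limiting relative frequencies whenever they exist. Salmon (1966) objected that this virtue is compatible with any conjectures whatever in the short run. Juhl (1994) therefore proposed a stronger criterion, *speed-optimality*: no rival method should converge at least as quickly in every case and more quickly in some. Nielsen and Wofsey (2019) identified its short-run content. Finitely many conjectures extend to a speed-optimal method just in case they are *dynamically coherent*, so that each lies within the range of the conjectures that might follow it.

Their theorem concerns the tossing of a coin. What happens when we roll a die?

With two outcomes, conjectures lie on a line, and the obvious measures of error all rank them in the same way. With three, there are many inequivalent measures, including Euclidean distance, total variation, relative entropy, and the divergences of proper scoring rules. One might expect the theorem to hold for some of these and fail for others. That would give a defender of coherence a reason to prefer the former. To our knowledge, this possibility has not been examined.

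We prove three results. The first two concern three or more outcomes and every measure of error that is continuous and truth-directed in the sense of section 2. Theorem 1 says that no such measure makes speed-optimality induce coherence, even for a single quantity chosen in advance.

One could retreat to the claim that coherence is *free*, meaning that every convergent method can be replaced by a coherent one that is at least as fast. Theorem 2 says exactly how far this claim can be sustained when coherence is required at conjectures that exclude no outcome. It can be made true of a set of quantities, counted up to affine rescaling, if and only if they are linearly independent modulo constants. The frequencies of the outcomes sum to one, so it is never true of all of them. A coin escapes because its two frequencies are rescalings of a single quantity.

Theorem 3 gives the constraint that replaces coherence when error is measured by a bounded, continuous, strictly proper scoring rule. It holds for any finite number of outcomes and generalizes Nielsen and Wofsey's main theorem.

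Section 2 sets up the framework, and sections 3–5 present the three results. Section 6 discusses related work and open questions, and section 7 concludes. The Appendix contains the proofs.

## 2. Mathematical Preliminaries

Fix outcomes $1,\dots,k$, where $k\ge2$. Let $\mathcal S$ be the set of finite strings of outcomes, including the empty string $\varnothing$. We write $|s|$ for the length of $s$, $sa$ for $s$ followed by the outcome $a$, and $\sigma^n$ for the first $n$ terms of a string or infinite sequence $\sigma$. We write $s\sqsubseteq\sigma$ when $\sigma$ extends $s$.

Let $\Delta\subset\mathbb R^k$ be the probability simplex, with vertices $e_1,\dots,e_k$ and interior $\Delta^\circ$. Interiors and neighborhoods are taken in the affine hull of $\Delta$, and $|x|$ is the Euclidean norm of a vector $x$. For nonempty $s$, the *straight rule* $sr(s)\in\Delta$ lists the relative frequencies in $s$. Let $\mathcal C_{\rm conv}$ be the set of sequences $\sigma$ for which $\ell(\sigma)=\lim_n sr(\sigma^n)$ exists. An *inductive method* is a function $\phi:\mathcal S\to\Delta$. It is *convergent* if $\phi(\sigma^n)\to\ell(\sigma)$ for every $\sigma\in\mathcal C_{\rm conv}$.

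An *error measure* is a function $d:\Delta\times\Delta\to[0,\infty]$, where $d(p,x)$ is the error of conjecturing $x$ when the truth is $p$, such that:

- **(E1)** $d(p,x)=0$ if and only if $x=p$.
- **(E2)** $d$ is continuous on $\Delta\times\Delta^\circ$.
- **(E3)** If $p\in\Delta^\circ$ and $x\ne p$, then $d(p,p+t(x-p))$ is strictly increasing in $t\in[0,1]$.

Condition (E3) is truth-directedness: moving straight away from the truth makes matters worse. We assume no symmetry, triangle inequality, convexity, or differentiability. Distances given by norms qualify, as do Hellinger distance and relative entropy in either direction.

Given $d$, the largest error that $\phi$ makes on $\sigma\in\mathcal C_{\rm conv}$ from time $n$ onward is
$$E_n(\phi,\sigma)=\sup_{m\ge n}d(\ell(\sigma),\phi(\sigma^m)).$$
We say that $\psi$ is *at least as fast as* $\phi$ if $E_n(\psi,\sigma)\le E_n(\phi,\sigma)$ for all $n$ and $\sigma$. It is *faster* if some of these inequalities is also strict. A convergent method is *speed-optimal* if no convergent method is faster. Since $E_n(\phi,\sigma)\le\epsilon$ says that $\phi$ has settled within $\epsilon$ of the truth by time $n$, this is Juhl's definition with $d$ in place of absolute difference.

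Following Nielsen and Wofsey, we consider the conjectures that could replace $\phi(s)$ without loss of speed:
$$K_{\phi,s}=\{x\in\Delta:\ d(\ell(\sigma),x)\le E_{|s|}(\phi,\sigma)\text{ for all }\sigma\in\mathcal C_{\rm conv}\text{ extending }s\}.$$
Because $E_n$ is nonincreasing in $n$, a method $\psi$ is at least as fast as $\phi$ if and only if $\psi(s)\in K_{\phi,s}$ for all $s$. We call $\phi$ *rigid* if $K_{\phi,s}=\{\phi(s)\}$ for all $s$. Rigid convergent methods are thus speed-optimal.

A *gamble* is a vector $g\in\mathbb R^k$, assigning a payoff to each outcome. We write $g(x)=g\cdot x$, so that $g(\phi(s))$ estimates the long-run average payoff. The gamble $\mathbf 1$ pays 1 on every outcome. Nonconstant gambles $g,h$ are *equivalent* if $h=\alpha g+\beta\mathbf 1$ for some $\alpha\ne0$ and $\beta$. A method is *$g$-coherent at $s$* if
$$\min_a g(\phi(sa))\le g(\phi(s))\le\max_a g(\phi(sa)).$$
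It is *dynamically coherent* if this holds for all $g$ and $s$, that is, if $\phi(s)$ always lies in the convex hull of the $\phi(sa)$. When $k=2$, all nonconstant gambles are equivalent, and this is Nielsen and Wofsey's notion.

## 3. Speed-Optimality without Coherence

For several familiar error measures, one example suffices.

**Example 1.** Let $k=3$, and put
$$\phi(\varnothing)=(\tfrac13,\tfrac13,\tfrac13),\quad \phi(1)=(\tfrac12,0,\tfrac12),\quad \phi(2)=(0,\tfrac12,\tfrac12),\quad \phi(3)=(\tfrac14,\tfrac14,\tfrac12).$$
For longer strings, let $\phi(s)=(\phi(s_1)+\sum_{i\ge2}e_{s_i})/|s|$. This method is convergent. Whatever it observes first, it raises its estimate for outcome 3 from $1/3$ to $1/2$.

For total variation, Hellinger distance, and relative entropy $\sum_a p_a\log(p_a/x_a)$, the error $d(e_a,x)$ is a strictly decreasing function of $x_a$. Along $saaa\dots$, the method's estimate for $a$ never decreases after time $|s|$. So any $x\in K_{\phi,s}$ has $x_a\ge\phi(s)_a$ for every $a$, and hence equals $\phi(s)$. The method is rigid.

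It is also rigid for Euclidean distance. Along $saaa\dots$, its distance from $e_a$ never increases after time $|s|$. So if $x\in K_{\phi,s}$, then
$$|x-\phi(s)|^2=\sum_a\phi(s)_a\big(|e_a-x|^2-|e_a-\phi(s)|^2\big)\le0.$$

One might hope to design an error measure that excludes such behavior, at least for one quantity of special interest. Our first result shows that this cannot be done.

**Theorem 1.** *Let $k\ge3$, let $d$ be an error measure, and let $g$ be a nonconstant gamble. There are a speed-optimal convergent method $\phi$, with $\phi(\varnothing)\in\Delta^\circ$, and a number $c\neq g(\phi(\varnothing))$ such that $g(\phi(a))=c$ for every outcome $a$.*

This violates the principle of reflection (van Fraassen, 1984) in its weakest form. The method knows exactly what its next estimate will be, and it makes a different estimate now.

The proof uses a construction that lets us choose which hypotheses about the limit will constrain an early conjecture.

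**Lemma 1.** *Let $t\in\mathcal S$ and $x,q_1,q_2,\ldots\in\Delta$. One can define $\phi$ on the extensions of $t$ so that $\phi(t)=x$, $\phi(\sigma^n)\to\ell(\sigma)$ for every $\sigma\in\mathcal C_{\rm conv}$ extending $t$, and the following hold.*

*(a) Each $u\sqsupseteq t$ has an extension $\sigma\in\mathcal C_{\rm conv}$ with $\phi(\sigma^n)=\ell(\sigma)$ for all $n\ge|u|$.*

*(b) For each $j$, some $\sigma\in\mathcal C_{\rm conv}$ extending $t$ has $\ell(\sigma)=q_j$ and $\phi(\sigma^n)\in\{x,q_j\}$ for all $n\ge|t|$.*

*(c) On each $\sigma\in\mathcal C_{\rm conv}$ extending $t$, either $\phi(\sigma^n)=x$ for all $n\ge|t|$, or some $q_j$ is conjectured after time $|t|$.*

We call this a *tail at $t$ with alternatives $q_j$*. By (a), $K_{\phi,u}=\{\phi(u)\}$ throughout a tail, for every error measure. Also by (a), tails are dynamically coherent.

## 4. The Cost of Coherence

Theorem 1 shows that speed permits incoherence. It can also demand it.

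**Example 2.** Let $k=3$ and use Euclidean distance. Take orthogonal coordinates in the plane of $\Delta$, with the origin at the barycenter and the second axis pointing toward $e_3$. Choose the unit small enough that all the points below lie in $\Delta^\circ$.

Put $\phi(\varnothing)=(0,0)$, $\phi(1)=(2,0)$, and $\phi(2)=\phi(3)=(-2,0)$. From $(\pm2,0)$, let outcome 1 lead to $(\pm4,1)$ and the other outcomes to $(0,-1)$. At the strings of length two, attach tails all of whose alternatives are $z=(0,1)$. This method is convergent and dynamically coherent.

The discs of radius $\sqrt5$ about $(\pm4,1)$ and $(0,-1)$ meet only at $(\pm2,0)$. So a method at least as fast as $\phi$ can differ from it only at $\varnothing$. Its initial conjecture $x$ must satisfy $|x-(\pm4,1)|^2\le17$ for both signs. Adding these inequalities gives $|x|^2\le2x_2$, so $x_2>0$ unless $x=(0,0)$.

Moreover, replacing $\phi(\varnothing)$ by $z$ does give a faster method. On the sequences that keep the conjecture $(\pm4,1)$ forever, $E_0$ falls from $\sqrt{17}$ to 4. On those that keep $(0,-1)$ forever, it remains $\sqrt5$. On all others, $z$ is conjectured later anyway. Thus $\phi$ can be improved, but every improvement is certain to lower its estimate for outcome 3 at the first observation.

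Could a better error measure avoid this conflict? Call a nonconstant gamble $g$ *free* for $d$ if, for every convergent $\phi$, there is a convergent $\psi$, at least as fast as $\phi$, that is $g$-coherent at every $s$ with $\psi(s)\in\Delta^\circ$. Call a set of gambles *jointly free* if one $\psi$ can always be found that serves for all of them.

**Theorem 2.** *Let $k\ge3$, and let $G$ be a set of pairwise inequivalent, nonconstant gambles. The following are equivalent.*

*(i) There is an error measure for which each member of $G$ is free.*

*(ii) There is an error measure for which $G$ is jointly free.*

*(iii) The set $G\cup\{\mathbf 1\}$ is linearly independent.*

*In particular, at most $k-1$ inequivalent gambles are free for any error measure $d$. If $k-1$ are free, then each point of $\Delta^\circ$ has a neighborhood such that the sets $\{x:d(p,x)\le r\}$, for $p$ in that neighborhood and sufficiently small $r>0$, are boxes in the coordinates given by those gambles.*

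When $k\ge3$, the indicators of the outcomes are pairwise inequivalent and sum to $\mathbf 1$. So we obtain the following.

**Corollary 1.** *If $k\ge3$, then for every error measure there are an outcome $a$ and a convergent method $\phi$ such that every convergent method at least as fast as $\phi$ is somewhere incoherent about the frequency of $a$.*

A familiar measure attains the bound $k-1$. For the Kolmogorov–Smirnov distance, $\max_{i<k}|\sum_{a\le i}(p_a-x_a)|$, the $k-1$ cumulative frequencies are jointly free. The proof shows that in this case coherence can be secured on the boundary of $\Delta$ too. By Theorem 2, no gamble inequivalent to these is free for that distance.

The main work is to show that (i) implies (iii). If $g$ is free, then applying $g$ commutes with taking nonempty intersections of small error balls. This property forces a neighborhood of each interior point to decompose into curves that cross the level sets of $g$. We show that every other free gamble is locally constant along these curves, and linear independence follows.

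## 5. Short-Run Constraints

We have not shown that speed-optimality leaves the short run unconstrained. For an important class of error measures, we can say exactly what it requires.

By a *scoring rule* we mean a continuous, hence bounded, function $R:\Delta\to\mathbb R^k$ that is strictly proper: $p\cdot R(x)>p\cdot R(p)$ whenever $x\ne p$. Its *divergence*
$$d(p,x)=p\cdot(R(x)-R(p))$$
is an error measure (see the Appendix). The Brier score $R(x)_a=|e_a-x|^2$ has divergence $|p-x|^2$, so it gives the same speed comparisons as Euclidean distance.

A *partial method* is a function $f:A\to\Delta$, where $A\subset\mathcal S$ is finite. For $s\in A$, let $P_f(s)$ be the set of $p\in\Delta$ for which some infinite sequence $\sigma\sqsupseteq s$ satisfies
$$d(p,f(u))\le d(p,f(s))\quad\text{for all }u\in A\text{ with }s\sqsubseteq u\sqsubseteq\sigma.$$
In words, if the truth is $p$, the data might unfold so that $f$ never does worse than it is doing now. The set $P_f(s)$ is a finite union of polytopes.

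**Theorem 3.** *Let $k\ge2$, and let $d$ be the divergence of a scoring rule. A partial method $f:A\to\Delta$ extends to a speed-optimal convergent method if and only if $f(s)$ lies in the convex hull of $P_f(s)$ for every $s\in A$.*

Coherence asks that the current conjecture be a mixture of possible future conjectures. Speed asks that it be a mixture of hypotheses under which future conjectures need not be worse. For the Brier score and $k=2$, the two requirements coincide, by Theorem 2 of Nielsen and Wofsey. For $k=3$, Example 1 shows that coherence is not necessary. The next example shows that it is not sufficient.

**Example 3.** Let $k=3$ and use the Brier score. Place the origin at the barycenter, and scale $\Delta$ to have inradius 1 and circumradius 2. For $|s|\le4$, define closed sectors $W_s$ of angle $2\pi/2^{|s|}$ as follows. Let $W_\varnothing$ be the plane, with any line through the origin as its bisector. Given $W_s$, let $w_s$ be a unit vector orthogonal to its bisector. Let $W_{s1}$ be the half of $W_s$ where $w_s\cdot p\ge0$, and let $W_{s2}=W_{s3}$ be the other half.

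For small $\epsilon>0$, put $f(\varnothing)=0$ and, for $|s|\le4$,
$$f(s1)=f(s)+0.9\,\epsilon^{4-|s|}w_s,\qquad f(s2)=f(s3)=f(s)-0.9\,\epsilon^{4-|s|}w_s.$$
These conjectures lie in $\Delta^\circ$, and each nonfinal one is the midpoint of its two possible successors.

We claim that $P_f(\varnothing)$ is empty for small $\epsilon$. Otherwise, along some sequence $\epsilon\to0$, there are a fixed string $s$ of length five and points $p_\epsilon\to p$ in $\Delta$ such that $2p_\epsilon\cdot f(s^i)\ge|f(s^i)|^2$ for $i=1,\dots,5$. Divide the $i$th inequality by $0.9\,\epsilon^{5-i}$ and take limits. The first four give $p\in W_{s^4}$, so $|w_{s^4}\cdot p|\le2\sin(\pi/16)<0.4$. The fifth gives $|w_{s^4}\cdot p|\ge0.45$, a contradiction.

So $f$ has no speed-optimal extension. Yet it describes the early conjectures of a Bayesian. Let the first five outcomes be independent with probabilities $(\frac12,\frac14,\frac14)$. Given that they form $s$, let the rest be exchangeable with a Dirichlet mixing distribution of mean $f(s)$. The posterior expectation of $\ell$ is a convergent method extending $f$. With three outcomes, then, conditionalization need not be speed-optimal.

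Theorem 3 also shows how coherence can be recovered.

**Corollary 2.** *For any $k\geq 2$, a convergent method that is speed-optimal for the divergence of every scoring rule is dynamically coherent.*

## 6. Discussion

Theorem 1 and Corollary 2 differ in the order of their quantifiers. Every incoherent convergent method can be beaten according to some error measure. But when $k\ge3$, no error measure makes every incoherent convergent method beatable. An argument from speed to coherence must therefore appeal to several measures at once, and must count defeat under any one of them as a defect. That demand can be met: the straight rule is rigid for every scoring rule, by the argument used for Euclidean distance in Example 1. It is, however, a further premise, and one that the case of a coin does not need.

The contrast with accuracy arguments for probabilism is instructive. There, any one continuous, additive, strictly proper scoring rule suffices to make every nonprobabilistic forecast dominated (Predd et al., 2009), and additivity can be dropped (Pettigrew, 2022; Nielsen, 2022). We borrow the projection argument of that literature in Lemma 8. But strict propriety does not help to secure dynamic coherence. For scoring rules, speed-optimality is equivalent to rigidity (Lemma 9), as Nielsen and Wofsey proved for two outcomes. Theorem 1 then implies that no gamble is free for any scoring rule when $k\ge3$.

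The geometry behind Theorem 2 has precedents in the theory of normed spaces. Nachbin (1950) characterized maximum norms in finite dimensions by an intersection property of balls. Alfsen and Effros (1972) and Lima (1977) related such properties to $M$-ideals, which in finite dimensions correspond to decompositions of a norm as a maximum. Our intersection property is different, and our balls need not be convex or translates of one another. We use none of those results, but the appearance of boxes in Theorem 2 is in their spirit.

Two questions remain open. First, which linearly independent sets of gambles can be made jointly free if coherence is also required on the boundary of $\Delta$? Second, what is the analogue of Theorem 3 for unbounded rules such as the logarithmic score? Theorems 1 and 2 cover relative entropy, but our proof of Theorem 3 uses boundedness.

## 7. Conclusion

The agreement between speed-optimality and dynamic coherence depends on there being only one quantity to estimate. With three or more outcomes, no continuous, truth-directed error measure makes speed-optimality induce coherence, and none makes coherence about all the outcome frequencies free. For bounded, continuous, strictly proper scoring rules, speed still constrains the short run, and so still offers a reply to Salmon. The constraint it imposes is the convex hull condition of Theorem 3.

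## Appendix

### Proof of Lemma 1

To *plant* $y\in\Delta$ at a string $u$ is to choose an extension $\sigma$ of $u$ with $\ell(\sigma)=y$ and to put $\phi(\sigma^n)=y$ for all $n\ge|u|$.

Plant $x$ at $t$. There are infinitely many minimal extensions of $t$ that still lack a value. List them as $u_1,u_2,\dots$, and plant $q_j$ at $u_j$. In each subsequent round, plant $sr(u)$ at every minimal extension $u$ of $t$ that still lacks a value. Every extension of $t$ receives exactly one value, and (a)–(c) hold by construction.

Let $\sigma\in\mathcal C_{\rm conv}$ extend $t$. If $\sigma$ passes through only finitely many planting sites, it is the sequence chosen at the last of them, so its conjectures eventually equal $\ell(\sigma)$. Otherwise, $\phi(\sigma^n)=sr(\sigma^{m(n)})$ for large $n$, where $m(n)\to\infty$. In either case $\phi(\sigma^n)\to\ell(\sigma)$. ∎

### Proof of Theorem 1

We begin with some notation that will also serve for Theorem 2. Write $B(p,r)=\{x\in\Delta:d(p,x)\le r\}$. Fix $o\in\Delta^\circ$ and a closed Euclidean disc $D\subset\Delta^\circ$ centered at $o$, of dimension $k-1$. Let $D'$ be the concentric open disc of half the radius.

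By (E3), $d$ is finite on $D\times D$, so it is uniformly continuous there. Let $r_0>0$ be its minimum on $\overline{D'}\times\partial D$. By (E3), $d(p,x)>r_0$ whenever $p\in D'$ and $x\notin D$.

From now on, a *ball* is a set $B(p,r)$ with $p\in D'$ and $0<r<r_0$. Each ball is a compact subset of $D$, is star-shaped about $p$, and is a neighborhood of $p$. Applying the same reasoning to smaller discs shows that $B(p,r)$ lies in any prescribed neighborhood of $q\in D'$ once $p$ is close enough to $q$ and $r$ is small enough.

Let $X(\phi)=\prod_sK_{\phi,s}$ be the set of methods at least as fast as $\phi$, with the product topology.

**Lemma 2.** *If $X(\psi)$ is compact for every $\psi\in X(\phi)$, then $X(\phi)$ contains a method than which no method is faster.*

*Proof.* A chain of the sets $X(\psi)$ has a common point $\psi'$, and $X(\psi')$ is contained in each member of the chain. By Zorn's lemma, some $X(\psi)$ is minimal. If $\psi'\in X(\psi)$, then $X(\psi')=X(\psi)\ni\psi$, so $\psi'$ is not faster than $\psi$. ∎

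*Proof of Theorem 1.* Since $k\ge3$, there are distinct $p_1,p_2\in D'$ with $g(p_1)=g(p_2)$ and $d(p_1,p_2)<r_0$. The function $\max_i d(p_i,\cdot)$ attains its minimum $r$ over $\Delta$ at a point of $D$, and $0<r<r_0$. Put $Z=B(p_1,r)\cap B(p_2,r)$.

On $Z$, both errors equal $r$. For if, say, $d(p_1,x)<r$, then moving $x$ slightly toward $p_2$ would make both errors less than $r$. We consider two cases.

*Case 1: some $y\in Z$ has $g(y)\ne g(p_1)$.* Put $\phi(\varnothing)=y$, $\phi(1)=p_1$, and $\phi(a)=p_2$ for $a\ge2$. At each string of length one, attach a tail all of whose alternatives are $y$.

Let $\psi$ be at least as fast as $\phi$. Then $\psi$ agrees with $\phi$ except possibly at $\varnothing$. For each $i$, there is a sequence with limit $p_i$ on which $\phi$ conjectures $p_i$ from time one onward. On such sequences $E_0(\phi,\sigma)=r$. Hence $\psi(\varnothing)\in Z$, and $E_0(\psi,\sigma)=r$ on them as well. On every other $\sigma\in\mathcal C_{\rm conv}$, Lemma 1(c) shows that $y$ is conjectured again, so
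$$E_0(\phi,\sigma)=E_1(\phi,\sigma)=E_1(\psi,\sigma)\le E_0(\psi,\sigma).$$
Thus $\psi$ is not faster. The theorem holds with $c=g(p_1)$.

*Case 2: $g$ equals $g(p_1)$ throughout $Z$.* Each ball is a neighborhood of its center, so there are $y_i\in B(p_i,r)$ with $g(y_1)=g(y_2)=c\ne g(p_1)$. Choose $\phi(\varnothing)\in Z$. At the string 1, attach a tail with initial value $y_1$ and all alternatives $p_1$. At each string $a\ge2$, attach a tail with initial value $y_2$ and all alternatives $p_2$.

Any $\psi\in X(\phi)$ agrees with $\phi$ except possibly at $\varnothing$, and is therefore convergent. By Lemma 1(b),
$$d(p_i,\psi(\varnothing))\le\max\{d(p_i,\phi(\varnothing)),\,d(p_i,y_i)\}\le r,$$
so $\psi(\varnothing)\in Z$. By (E2), $K_{\psi,\varnothing}$ is a closed subset of $Z$, so $X(\psi)$ is compact. Lemma 2 gives a speed-optimal $\psi\in X(\phi)$. It has $g(\psi(\varnothing))=g(p_1)\ne c=g(\psi(a))$ for every $a$. ∎

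### Proof of Theorem 2

That (ii) implies (i) is immediate.

**(iii) implies (ii).** Extend $G\cup\{\mathbf 1\}$ to a basis $g_1,\dots,g_{k-1},\mathbf 1$. The $g_i$ are coordinates on the affine hull of $\Delta$. On that hull, put $d(p,x)=\max_i|g_i(p)-g_i(x)|$.

Let $\phi$ be convergent. The set $X(\phi)$ is compact and convex, and its members are convergent. For $\psi\in X(\phi)$, let $\psi^*(s)$ be the point whose $i$th coordinate is the median of
$$g_i(\psi(s)),\qquad \min_a g_i(\psi(sa)),\qquad \max_a g_i(\psi(sa)).$$
For each $a$, this coordinate lies between $g_i(\psi(s))$ and $g_i(\psi(sa))$. So for $\sigma\in\mathcal C_{\rm conv}$ extending $s$,
$$d(\ell(\sigma),\psi^*(s))\le E_{|s|}(\psi,\sigma)\le E_{|s|}(\phi,\sigma).$$

The point $\psi^*(s)$ may lie outside $\Delta$, but it lies in a fixed bounded set. Hence there is $\kappa\in(0,1]$ such that, with $\theta(x)=\kappa\min_ax_a$, the point
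$$(T\psi)(s)=\psi(s)+\theta(\psi(s))\,(\psi^*(s)-\psi(s))$$
always lies in $\Delta$. By convexity of the norm, $T$ maps $X(\phi)$ into itself. It is continuous, so the Schauder–Tychonoff theorem gives a fixed point $\psi$.[^1] Whenever $\psi(s)\in\Delta^\circ$, we have $\psi^*(s)=\psi(s)$. This says that $\psi$ is $g_i$-coherent at $s$ for every $i$.

For cumulative frequencies, $\Delta$ is the set $0\le g_1\le\dots\le g_{k-1}\le1$. Minima, maxima, and medians preserve these inequalities, so $\psi^*(s)\in\Delta$. We can then take $\theta\equiv1$, which gives coherence at every string.

[^1]: Every continuous self-map of a nonempty, compact, convex subset of a locally convex Hausdorff space has a fixed point (Tychonoff, 1935). Here the space is $(\mathbb R^k)^{\mathcal S}$.

**(i) implies (iii).** Fix $d$, and keep $o$, $D$, $D'$, $r_0$, and the term *ball* as above. A *cell* is a nonempty intersection of one or more balls, possibly infinitely many. Cells are compact subsets of $D$.

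**Lemma 3.** *Let $g$ be free. If a family of cells $C_i$ has a common point, then*
$$g\Big(\bigcap_iC_i\Big)=\bigcap_ig(C_i).$$
*In particular, the image of a cell under $g$ is an interval.*

*Proof.* First consider two cells. Let $y\in C_1\cap C_2$, and let $y_i\in C_i$ satisfy $g(y_1)=g(y_2)=c$. By the Lindelöf property, $C_i$ is a countable intersection of balls $B(q_{ij},r_{ij})$, $j\geq 1$.

Put $\phi(\varnothing)=y$. At the string 1, attach a tail with initial value $y_1$ and alternatives $q_{1j}$. At each string $a\ge2$, attach a tail with initial value $y_2$ and alternatives $q_{2j}$. Let $\psi\in X(\phi)$ be supplied by the freeness of $g$. It agrees with $\phi$ except possibly at $\varnothing$, and Lemma 1(b) gives
$$d(q_{ij},\psi(\varnothing))\le\max\{d(q_{ij},y),\,d(q_{ij},y_i)\}\le r_{ij}.$$
Thus $\psi(\varnothing)\in C_1\cap C_2\subset\Delta^\circ$. Coherence at $\varnothing$ now gives $g(\psi(\varnothing))=c$, as required.

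Finite families follow by induction. Arbitrary families follow by applying compactness to the sets $C_i\cap\{g=c\}$. The last assertion holds because balls are connected. ∎

Fix a free gamble $g$, and call $g(x)$ the *level* of $x$. Fix also a vector $w$ with $\mathbf 1\cdot w=0$ and $g(w)=1$.

**Lemma 4.** *There are an open neighborhood $U\subset D'$ of $o$, an interval $J\supset g(U)$, and cells $\Lambda(x)\ni x$ for $x\in U$, with the following properties.*

*(a) $g(\Lambda(x))\supset J$, and $x$ is the only point of $\Lambda(x)$ at level $g(x)$.*

*(b) If $z\in\Lambda(x)\cap U$, then $\Lambda(z)=\Lambda(x)$.*

*(c) If $x_n\to x$ in $U$, $z_n\in\Lambda(x_n)$, and $z_n\to z$, then $z\in\Lambda(x)$.*

*Proof.* Choose $\rho>0$ so small that $p\in D'$ and $d(p,x)<r_0$ whenever $|x-o|\le\rho$ and $|p-x|=\rho$. On this compact set of pairs, $d(p,x)$ is bounded away from zero. By uniform continuity, there is $\eta>0$ such that each of these balls $B(p,d(p,x))$ contains $p+tw$ for all $|t|\le2\eta$. Put
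$$J=[g(o)-\eta,\,g(o)+\eta],\qquad U=\{x:|x-o|<\rho,\ |g(x)-g(o)|<\eta\}.$$
Call a ball $B$ *tall* if $g(B)\supset J$.

Let $x\in U$, and let $v$ be a unit vector with $\mathbf 1\cdot v=g(v)=0$. Such vectors exist because $k\ge3$. For $p=x+\rho v$, the ball $B(p,d(p,x))$ is tall and contains $x$. By (E3), it contains no point $x-tv$ with $t>0$.

Define $\Lambda(x)$ to be the intersection of all tall balls containing $x$. Lemma 3 gives the first part of (a). Every other point at level $g(x)$ has the form $x-tv$ for some $v$ and $t>0$, which gives the second part.

For (b), every tall ball containing $x$ contains $z$, so $\Lambda(z)\subset\Lambda(x)$. By (a), $\Lambda(z)$ has a point at level $g(x)$, and that point must be $x$. Hence also $\Lambda(x)\subset\Lambda(z)$.

For (c), let $B(p,r)$ be a tall ball containing $x$, and let $r<r'<r_0$. The tall ball $B(p,r')$ eventually contains $x_n$, and hence $z_n$. So it contains $z$. Letting $r'$ decrease to $r$ gives $z\in B(p,r)$. ∎

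For $x\in U$ and $t\in J$, choose a point $\lambda(x,t)\in\Lambda(x)$ at level $t$. Suppose $\Lambda(x)$ has a point of $U$ at level $t$. By (a) and (b), it has no other point at that level, so this point is $\lambda(x,t)$. By (c) and the compactness of $D$, the map $\lambda$ is then continuous at $(x,t)$.

If $B\subset U$ is a ball and $x\in B$, Lemma 3 gives $g(\Lambda(x)\cap B)=g(B)$. Therefore
$$\lambda(x,t)\in B,\ \text{ and }\lambda\text{ is continuous at }(x,t),\quad\text{for all }x\in B,\ t\in g(B).\tag{1}$$

Call a set *flat* if it lies in a level set of $g$ and has nonempty interior relative to that level set.

**Lemma 5.** *If $B\subset U$ is a ball and $t\in g(B)$, then $B\cap\{g=t\}$ is flat.*

*Proof.* Let $p$ be the center of $B$, and put $z=\lambda(p,t)\in B$. Then $\lambda(z,g(p))=p$. If $z'$ is at level $t$ and sufficiently close to $z$, continuity gives $x:=\lambda(z',g(p))\in B$, since $B$ is a neighborhood of $p$. By Lemma 4(b), $z'=\lambda(x,t)$. So $z'\in B$ by (1). ∎

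**Lemma 6.** *Every nonempty open set $N\subset U$ contains a flat cell.*

*Proof.* Take a ball $B\subset N$, and let $t=\max g(B)$. By Lemma 5, we can choose $q$ in the relative interior of $B\cap\{g=t\}$. For small $\epsilon>0$, put
$$p=q+\epsilon w,\qquad r=\min\{d(p,x):x\in D,\ g(x)=t\}.$$
Then $0<r\le d(p,q)$, which tends to zero with $\epsilon$. So for small $\epsilon$, the set $B'=B(p,r)$ is a ball contained in $U$, and $B'\cap\{g=t\}$ is a nonempty subset of $B$.

By (E3) and the choice of $r$, the ball $B'$ has no point below level $t$. Since $B$ has none above that level, $B\cap B'=B'\cap\{g=t\}$. This cell is flat by Lemma 5. ∎

**Lemma 7.** *Let $h$ be a free gamble inequivalent to $g$. If $B\subset U$ is a ball and $x\in B$, then $h(\lambda(x,t))=h(x)$ for all $t\in g(B)$.*

*Proof.* Suppose not. By (1) and the intermediate value theorem, there are $x_0\in\Lambda(x)\cap B$ and $t_1,t_2\in g(B)$ such that
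$$h(\lambda(x_0,t_1))<h(x_0)<h(\lambda(x_0,t_2)).$$
By continuity, $x_0$ has an open neighborhood $N\subset U$ such that
$$h(\lambda(z,t_1))<h(z')<h(\lambda(z,t_2))\quad\text{for all }z,z'\in N.$$
Lemma 3, applied to $h$, says that $h(\Lambda(z))$ is an interval. So $h(\Lambda(z))\supset h(N)$ for all $z\in N$.

Take a flat cell $C\subset N$ and a point $z\in C$. By Lemma 4(a), $\Lambda(z)\cap C=\{z\}$. Applying Lemma 3 to $h$ again gives
$$\{h(z)\}=h(\Lambda(z))\cap h(C)=h(C).$$
Thus $h$ is constant on a relatively open part of a level set of $g$. It follows that $h$ is a linear combination of $g$ and $\mathbf 1$, a contradiction. ∎

We can now finish the proof. Given $g\in G$, choose a ball $B\subset U$, a point $x\in B$, and $t\in g(B)$ with $t\ne g(x)$. The vector $v=\lambda(x,t)-x$ satisfies $g(v)\ne0$ and $\mathbf 1\cdot v=0$. By Lemma 7, $h(v)=0$ for every other $h\in G$. So $g$ is not in the span of $\mathbf 1$ and the other members of $G$. This proves (iii).

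Finally, suppose that $k-1$ inequivalent gambles $g_i$ are free. They form a coordinate system. Let $B$ be a ball contained in each of the corresponding neighborhoods $U$ of $o$. By (1) and Lemma 7, we can change the $i$th coordinate of any point of $B$ to any value in $g_i(B)$, keeping the other coordinates fixed, without leaving $B$. Hence $B$ is the box $\prod_ig_i(B)$. ∎

### Proof of Theorem 3

Let $d$ be the divergence of a scoring rule $R$. It is continuous on $\Delta\times\Delta$ and vanishes exactly on the diagonal. So a method is convergent if and only if $E_n\to0$ on every sequence in $\mathcal C_{\rm conv}$. Note also that $d(p,x)-d(p,y)$ is affine in $p$.

To check (E3), let $y=(1-t)p+tx$, where $p\ne x$ and $0<t<1$. The affine function $d(\cdot,x)-d(\cdot,y)$ is negative at $x$ and positive at $y$. It is therefore positive at $p$. This argument applies to every $p\in\Delta$.

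The next lemma is a form of the projection inequality in Predd et al. (2009). We include its proof.

**Lemma 8.** *Let $H\subset\Delta$ be nonempty, compact, and convex, and let $z\in\mathbb R^k$. If $y$ minimizes $F(p)=p\cdot(z-R(p))$ on $H$, then $d(p,y)+F(y)\le F(p)$ for all $p\in H$.*

*Proof.* Put $y_t=(1-t)y+tp$ for $0<t\le1$. Minimality and propriety give
$$F(y)\le F(y_t)\le(1-t)F(y)+t\,p\cdot(z-R(y_t)).$$
So $F(y)\le p\cdot(z-R(y_t))$. As $t\to0$, the right side tends to $F(p)-d(p,y)$. ∎

**Lemma 9.** *For the divergence of a scoring rule, every speed-optimal convergent method is rigid.*

*Proof.* Suppose $\phi$ is speed-optimal and $K_{\phi,s}$ contains distinct points $x,x'$. Apply Lemma 8 with $H=\Delta$ and $z=(R(x)+R(x'))/2$. Here $F(p)=(d(p,x)+d(p,x'))/2$ has a positive minimum $\delta$, attained at some $y$. So the following holds for $u=s$:
$$d(\ell(\sigma),y)+\delta\le E_{|u|}(\phi,\sigma)\quad\text{for all }\sigma\in\mathcal C_{\rm conv}\text{ extending }u.\tag{2}$$

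Suppose (2) holds for some $u$. Changing $\phi(u)$ to $y$ gives a convergent method at least as fast as $\phi$. By speed-optimality, it is exactly as fast. Hence, for $\sigma$ extending $u$,
$$E_{|u|}(\phi,\sigma)=\max\{d(\ell(\sigma),y),\,E_{|u|+1}(\phi,\sigma)\}.$$
By (2), the maximum is attained by the second term. So (2) holds for every $ua$. By induction, $E_n(\phi,\sigma)\ge\delta$ for all $n\ge|s|$ and all $\sigma\in\mathcal C_{\rm conv}$ extending $s$. This contradicts convergence. ∎

*Proof of Theorem 3.* First suppose that $f(s)$ is in the convex hull of $P_f(s)$ for every $s\in A$. Choose $n$ greater than the length of every string in $A$. For $|t|\le n$, put $\phi(t)=f(u)$, where $u$ is the longest initial segment of $t$ in $A$. If there is none, choose $\phi(t)$ arbitrarily. At each string of length $n$, attach a tail whose alternatives $q_j$ are dense in $\Delta$.

Let $s\in A$, $x\in K_{\phi,s}$, and $p\in P_f(s)$. Let $t$ consist of the first $n$ terms of a sequence witnessing that $p\in P_f(s)$. By Lemma 1(b), for all $j$,
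$$d(q_j,x)\le\max\{d(q_j,f(u)):u\in A,\ s\sqsubseteq u\sqsubseteq t\}.$$
By density and continuity, $d(p,x)\le d(p,f(s))$. The difference between the two sides is affine in $p$, so the inequality holds throughout the convex hull of $P_f(s)$. Taking $p=f(s)$ gives $x=f(s)$.

Thus every member of $X(\phi)$ extends $f$. Every member is also convergent. All the sets $X(\psi)$ are compact because $d$ is continuous, so Lemma 2 supplies a speed-optimal extension.

Conversely, suppose that $x=f(s)$ is not in the convex hull of $P=P_f(s)$. Define
$$m(p)=\min_{\sigma\sqsupseteq s}\ \max\{d(p,f(u)):u\in A,\ s\sqsubseteq u\sqsubseteq\sigma\}.$$
Only finitely many sets of strings occur in this minimum, so $m$ is continuous. We have $m(p)\ge d(p,x)$, with equality exactly on the compact set $P$. Every extension $\phi$ of $f$ satisfies $E_{|s|}(\phi,\sigma)\ge m(\ell(\sigma))$ for $\sigma\in\mathcal C_{\rm conv}$ extending $s$. By Lemma 9, it therefore suffices to find $y\ne x$ with $d(p,y)\le m(p)$ for all $p\in\Delta$.

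If $P$ is empty, any $y\ne x$ close enough to $x$ works, by compactness. Otherwise, there are a gamble $g$ and $\gamma>0$ with $g>g(x)+\gamma$ on $P$. On the compact set $\{p\in\Delta:g(p)\le g(x)+\gamma\}$, the function $m-d(\cdot,x)$ has a positive minimum. So the required inequality holds on that set for all $y$ close enough to $x$.

For $0<\epsilon<\gamma$, let $y_\epsilon$ minimize $d(\cdot,x)$ on $H_\epsilon=\{p\in\Delta:g(p)\ge g(x)+\epsilon\}$. Then $y_\epsilon\ne x$. Lemma 8, with $z=R(x)$, gives
$$d(p,y_\epsilon)\le d(p,x)\le m(p)\quad\text{for all }p\in H_\epsilon.$$
As $\epsilon\to0$, the sets $H_\epsilon$ contain points approaching $x$ along a segment from $P$. Hence $d(y_\epsilon,x)\to0$, and so $y_\epsilon\to x$. For small $\epsilon$, the point $y=y_\epsilon$ works for all $p$. ∎

### Proof of Corollary 2

Suppose $\phi(s)$ is outside the convex hull of the $\phi(sa)$. Choose $g$ with $g(\phi(sa))\ge g(\phi(s))+1$ for all $a$. Put
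$$d(p,x)=g(p-x)^2+\tfrac14|p-x|^2.$$
This is the divergence of the scoring rule $R(x)_a=d(e_a,x)$. If $g(p)\le g(\phi(s))$, then, since $|p-\phi(s)|^2\le2$,
$$d(p,\phi(sa))\ge g(p-\phi(s))^2+1>d(p,\phi(s))\quad\text{for every }a.$$
Let $f$ be the restriction of $\phi$ to $s$ and its immediate successors. We have shown that $g>g(f(s))$ on $P_f(s)$. By Theorem 3, $\phi$ is not speed-optimal for $d$. ∎
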